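# The Minimax Generalized Internal Regret in On-line Portfolio Selection, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized internal regret, or linear swap regret, of an investment strategy compares its wealth with that of its best linear modification. For $N$ assets and $n$ trading periods, Stoltz and Lugosi (2005) showed that it can be kept below $N(N-1)\ln(n+1)+1$. This paper determines its minimax value up to an additive term bounded independently of $n$. Suppose that the price relatives of each period are within a factor $1+\varepsilon$ of each other, where $0<\varepsilon\le\infty$, and that $T=n\min\{\varepsilon,1\}^2\ge3$. Then the minimax value is

$$\frac{N^2-N-1}{2}\ln T+\frac12\ln\ln T+O(N^2\ln N),$$

uniformly in $N$, $n$ and $\varepsilon$. The upper bound is achieved by one strategy, which knows neither $n$ nor $\varepsilon$.

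## 1. Introduction

The cost of competing with the best constantly rebalanced portfolio is known very precisely. By the work of Cover (1991), Cover and Ordentlich (1996), and Ordentlich and Cover (1998), the minimax *external regret* is $\frac{N-1}{2}\ln n$ up to a term bounded in $n$. Hazan and Kale (2009) showed that, for price relatives bounded away from zero, the external regret can be made logarithmic in the quadratic variation of the market.

Stoltz and Lugosi (2005) brought the game-theoretic notion of *internal regret* (see Foster and Vohra (1999)) to this problem. Their most demanding criterion, the *generalized internal regret*, compares the investor with all strategies obtained by applying a fixed stochastic matrix to the investor's own portfolios. Their Theorem 7 bounds it by $N(N-1)\ln(n+1)+1$, and they expected this order to be optimal. Using the Dirichlet prior of Cover and Ordentlich in their construction halves the leading coefficient in a routine way. We know of no better published bound.

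Later work on swap regret includes the reductions of Blum and Mansour (2007) and of Gordon, Greenwald, and Marks (2008), and the lower bounds of Ito (2020) and of Anagnostides, Farina, Fishelson, Luo, and Schneider (2026). These lower bounds concern linear losses, for which the regret is of order $\sqrt n$. They do not apply to the logarithm of wealth.

Our purpose is to find every term of the minimax generalized internal regret that grows with the horizon. There are two of them. The second, $\frac12\ln\ln T$, has no counterpart for external regret. The remainder is controlled uniformly in the number of assets and in the volatility, so the result also gives the exact order of the regret as soon as $T$ exceeds a fixed power of $N$.

Section 2 gives the definitions and states the main theorem. Section 3 constructs the strategy and proves explicit upper bounds. Section 4 proves the matching lower bound.

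## 2. Sequential portfolio selection: generalized internal regret

### 2.1. Definitions

Let $N\ge2$ and let $\mathcal X$ be the probability simplex of $\mathbb R^N$. In period $t$ an *investment strategy* selects a portfolio $\mathbf P_t\in\mathcal X$ as a function of the past. A nonzero *market vector* $\mathbf x_t\in\mathbb R_+^N$ is then revealed. Let $\mathcal A$ be the polytope of column-stochastic $N\times N$ matrices. The wealth of the strategy and the wealth of its modification by $\mathbf A\in\mathcal A$ are

$$W_n=\prod_{t=1}^n\mathbf x_t\cdot\mathbf P_t,\qquad W_n^{\mathbf A}=\prod_{t=1}^n\mathbf x_t\cdot\mathbf A\mathbf P_t .$$

The generalized internal regret is

$$R_n=\max_{\mathbf A\in\mathcal A}F(\mathbf A),\qquad\text{where } F(\mathbf A)=\ln\frac{W_n^{\mathbf A}}{W_n},$$

with $R_n=\infty$ if $W_n=0$. The function $F$ is concave and $F(\mathbf I)=0$, so $R_n\ge0$.

Restricting the maximum to matrices with identical columns gives the external regret with respect to constantly rebalanced portfolios. Restricting it to the $N(N-1)$ matrices that move all the capital of one asset to another gives the ordinary internal regret. Throughout we write

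$$D=N(N-1)=\dim\mathcal A,\qquad c=\frac{D-1}{2}\ge\frac12 .$$

### 2.2. The minimax value

Call a market sequence *$\varepsilon$-bounded* if $\max_i x_{i,t}\le(1+\varepsilon)\min_i x_{i,t}$ for all $t$. The value $\varepsilon=\infty$ means that there is no restriction. Rescaling a market vector does not affect the regret, so this covers the usual assumption that all price relatives lie between two positive constants. Let $\mathcal R(N,n,\varepsilon)$ be the infimum over strategies of the supremum of $R_n$ over $\varepsilon$-bounded sequences.

**Theorem 1.** *There is a universal constant $C$ such that, for all $N\ge2$, $n\ge1$ and $\varepsilon\in(0,\infty]$ with $T=n\min\{\varepsilon,1\}^2\ge3$,*

$$\left|\,\mathcal R(N,n,\varepsilon)-\frac{N^2-N-1}{2}\ln T-\frac12\ln\ln T\,\right|\le CN^2\ln N .$$

The theorem follows from Theorems 2 and 3 below. Every constant hidden in the notation $O(\cdot)$ is universal.

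*Remark.* For two assets and unrestricted markets, the minimax generalized internal regret is $\frac12\ln n+\frac12\ln\ln n+O(1)$, while the minimax external regret is $\frac12\ln n+O(1)$. The two agree to leading order, but their difference tends to infinity.

## 3. An investment strategy with small generalized internal regret

### 3.1. A radial universal portfolio

We use the fixed point construction of Stoltz and Lugosi (2005) with a new prior. Given a probability measure $\nu$ on $\mathcal A$, let $\mathbf P_t$ be a stationary distribution of the stochastic matrix

$$\frac{\int W_{t-1}^{\mathbf A}\,\mathbf A\,d\nu(\mathbf A)}{\int W_{t-1}^{\mathbf A}\,d\nu(\mathbf A)} .$$

Our prior gives positive mass to the matrices with positive entries. Hence the matrix above, $\mathbf P_t$ and $W_t$ are all positive. Stationarity gives $\mathbf x_t\cdot\mathbf P_t=\int W_t^{\mathbf A}d\nu\big/\int W_{t-1}^{\mathbf A}d\nu$. Multiplying over $t$, we get

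$$\int e^{F(\mathbf A)}\,d\nu(\mathbf A)=1. \tag{1}$$

The prior is written in polar coordinates around the identity. Let $\mathcal A_j=\{\mathbf B\in\mathcal A:B_{jj}=0\}$. This face of $\mathcal A$ is a product of simplices, of total dimension $2c$. Every $\mathbf A\ne\mathbf I$ can be written as

$$\mathbf A=\mathbf A(\lambda,\mathbf B):=(1-\lambda)\mathbf I+\lambda\mathbf B,\qquad\lambda\in(0,1],\quad\mathbf B\in\bigcup_j\mathcal A_j,$$

by taking $\lambda=1-\min_jA_{jj}$. Let $\mu$ be the law of $\sin^2\phi$ when $\phi$ is uniform on $[0,\pi/2]$. We take $\nu=\frac14(\nu_1+\nu_2+\nu_3+\nu_4)$, with the following components.

1. $\nu_1$ is the law of $\mathbf A(\lambda,\mathbf B)$ for independent $\lambda\sim\mu$ and $\mathbf B$. To draw $\mathbf B$, choose $j$ uniformly and use the product of the Dirichlet$(\frac12,\dots,\frac12)$ laws on $\mathcal A_j$.
2. $\nu_2$ differs from $\nu_1$ only in the law of $\mathbf B$. Choose uniformly one of the at most $2^{N^2}$ nonempty faces of $\mathcal A$ contained in some $\mathcal A_j$, and let $\mathbf B$ be uniform on it.
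3. $\nu_3$ is the law of the matrix whose columns all equal one Dirichlet$(\frac12,\dots,\frac12)$ vector.
4. $\nu_4$ is uniform on the $D$ matrices that define the ordinary internal regret.

We call the resulting strategy the *radial universal portfolio*. Define the cumulative volatility

$$Q=\sum_{t=1}^n\left(\frac{\max_ix_{i,t}}{\min_ix_{i,t}}-1\right)^2\in[0,\infty].$$

**Theorem 2.** *For every $n$ and every market sequence, the radial universal portfolio satisfies*

$$R_n\le\Gamma+\tfrac12\ln(1+2\Gamma),$$

*where*

$$\Gamma=\min\left\{c\ln\Big(1+\frac nc\Big)+c+\ln N+5,\;\; c\ln(1+Q)+2N^2+5\right\}.$$

*Moreover, its ordinary internal regret is at most $\ln(4D)$, and its external regret is at most $\frac{N-1}2\big(1+\ln(1+\frac{2n}{N-1})\big)+\ln4$.*

*Remark.* If $\varepsilon\ge1$ then $n=T$, and if $\varepsilon<1$ then $Q\le T$ on $\varepsilon$-bounded sequences. In both cases $\Gamma\le c\ln T+O(N^2)$, which gives the upper bound of Theorem 1. The second expression in $\Gamma$ does not involve $n$, so the guarantee does not deteriorate when trading becomes more frequent at a fixed cumulative volatility.

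*Remark.* Like Theorem 7 of Stoltz and Lugosi, this is a statement about achievable regret. We make no claim of computational efficiency.

### 3.2. Two lemmas

Along the ray from $\mathbf I$ to the best matrix, $F$ rises only from $0$ to $R_n$. The first lemma shows that locating the maximum on this ray therefore costs about $\frac12\ln R_n$, whereas each other coordinate costs about $\frac12\ln n$.

**Lemma 1.** *Let $b_1,\dots,b_n\ge0$. Assume that $g(\lambda)=\sum_t\ln(1-\lambda+\lambda b_t)$ attains its maximum $R$ over $[0,1]$ at $\lambda_*>0$. Then there is an interval $J\subset[\lambda_*/2,\lambda_*)$ with*

$$\mu(J)=\frac1{2\pi}\sqrt{\frac{\lambda_*}{1+R}}$$

*such that $g(\lambda)\ge R-1$ and $g(2\lambda-\lambda_*)\ge R-1$ for all $\lambda\in J$.*

*Proof.* We first show that, for $\lambda=(1-\tau)\lambda_*$ with $0<\tau\le1$,

$$R-g(\lambda)\le\frac{R\tau^2}{1-\lambda}. \tag{2}$$

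If $\lambda_*=1$, the right side equals $R\tau$, and (2) follows from concavity and $g(0)=0$.

If $\lambda_*<1$, put $v_t=(1-\lambda_*+\lambda_*b_t)^{-1}-1$. Then $-1<v_t\le\lambda_*/(1-\lambda_*)$ and $g(\lambda)-R=\sum_t\ln(1+\tau v_t)$. The condition $g'(\lambda_*)=0$ reads $\sum_tv_t=0$. With $\chi(v)=v-\ln(1+v)$, we obtain

$$R-g(\lambda)=\sum_t\chi(\tau v_t),\qquad R=\sum_t\chi(v_t).$$

The ratio $(1+w)/(1+\tau w)$ is nondecreasing in $w>-1$ and equals $1/(1-\lambda)$ at $w=\lambda_*/(1-\lambda_*)$. Hence, whatever the sign of $v_t$,

$$\chi(\tau v_t)=\tau^2\int_0^{v_t}\frac{w\,dw}{1+\tau w}\le\frac{\tau^2}{1-\lambda}\int_0^{v_t}\frac{w\,dw}{1+w}=\frac{\tau^2}{1-\lambda}\,\chi(v_t).$$

Summing over $t$ proves (2).

Now write $\lambda_*=\sin^2\phi_*$ with $\phi_*\in(0,\pi/2]$, and set

$$\Delta=\frac{\sin\phi_*}{4\sqrt{1+R}},\qquad J=\{\sin^2\phi:\ \phi_*-\Delta\le\phi<\phi_*\}.$$

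This interval has the stated measure. For $\lambda=\sin^2\phi\in J$,

$$\lambda_*-\lambda=\sin(\phi_*-\phi)\sin(\phi_*+\phi)\le2\Delta\sin\phi_*\cos\phi ,$$

so that $\tau^2\le(1-\lambda)/(4(1+R))$. In particular $\tau\le1/2$. Applying (2) at $\lambda$ and at $2\lambda-\lambda_*=(1-2\tau)\lambda_*\le\lambda$ gives both inequalities. ∎

The second lemma is a convenient form of a classical estimate.

**Lemma 2.** *Equip a product of simplices, of total dimension $2\gamma>0$, with the product of the Dirichlet$(\frac12,\dots,\frac12)$ laws. Every monomial $f$ of degree $k$ in the coordinates satisfies $\mathbb Ef\ge e^{-\psi_\gamma(k)}\max f$, where*

$$\psi_\gamma(k)=\gamma+\gamma\ln(1+k/\gamma).$$

*Proof.* For one simplex with $r=2\gamma+1$ vertices, the bound for the mixture of Krichevsky and Trofimov (1981), in the form given by Cover and Ordentlich (1996), is

$$\frac{\max f}{\mathbb Ef}\le\prod_{i=0}^{k-1}\frac{i+r/2}{i+1/2}=\prod_{i=0}^{k-1}\Big(1+\frac{\gamma}{i+1/2}\Big).$$

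Since $y\mapsto\ln(1+\gamma/y)$ is convex, the logarithm of this product is at most

$$\int_0^k\ln(1+\gamma/y)\,dy=k\ln(1+\gamma/k)+\gamma\ln(1+k/\gamma)\le\psi_\gamma(k).$$

For several simplices, discard those of dimension zero and multiply the bounds. Jensen's inequality gives $\sum_j\psi_{\gamma_j}(k_j)\le\psi_{\sum_j\gamma_j}(\sum_jk_j)$. ∎

### 3.3. Proof of Theorem 2

The bound on the ordinary internal regret follows from (1) and $\nu\ge\nu_4/4$. The wealth of a constantly rebalanced portfolio is a nonnegative combination of monomials of degree $n$. So the bound on the external regret follows from (1), $\nu\ge\nu_3/4$ and Lemma 2.

Write $R=R_n$. We may assume $R\ge1$. It suffices to prove

$$R-\tfrac12\ln(1+R)\le\Gamma. \tag{3}$$

Indeed, (3) implies $R\le2\Gamma$, and substituting this into the logarithm gives the theorem.

Let $\mathbf A_*=\mathbf A(\lambda_*,\mathbf B_*)$ maximize $F$, with $\mathbf B_*\in\mathcal A_j$. Lemma 1 applies to $g(\lambda)=F(\mathbf A(\lambda,\mathbf B_*))$, with $b_t=\mathbf x_t\cdot\mathbf B_*\mathbf P_t/\mathbf x_t\cdot\mathbf P_t$. Let $J$ be the interval it provides.

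*The bound in terms of $n$.* Put $q_t(\lambda)=\lambda b_t/(1-\lambda+\lambda b_t)$, which is nondecreasing in $\lambda$. We have $\sum_tq_t(\lambda_*)=\lambda_*n$. This is clear if $\lambda_*=1$, and otherwise it follows from $g'(\lambda_*)=0$. We also have $\lambda_*\ge1/(2n)$, since otherwise

$$e^R=\prod_t\frac{1-\lambda_*}{1-q_t(\lambda_*)}\le\frac1{1-\lambda_*n}<2 .$$

Fix $\lambda\in J$. The function $\mathbf B\mapsto e^{F(\mathbf A(\lambda,\mathbf B))}$ is a polynomial with nonnegative coefficients. At $\mathbf B_*$, its terms of degree $k$ add up to $e^{g(\lambda)}\mathbb P(Y=k)$, where $Y$ is a sum of independent Bernoulli variables with parameters $q_t(\lambda)$. Note that $\mathbb EY\le\lambda_*n$ and that $\psi_c$ is concave and increasing. By Lemma 2 and Jensen's inequality, the Dirichlet average of this polynomial over $\mathcal A_j$ is at least

$$e^{g(\lambda)}\,\mathbb Ee^{-\psi_c(Y)}\ge e^{R-1-\psi_c(\lambda_*n)} .$$

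Thus (1) gives $1\ge\frac{\mu(J)}{4N}e^{R-1-\psi_c(\lambda_*n)}$, that is,

$$R-\tfrac12\ln(1+R)\le\psi_c(\lambda_*n)-\tfrac12\ln\lambda_*+\ln N+1+\ln(8\pi).$$

The function $\psi_c(\lambda n)-\frac12\ln\lambda$ is convex in $\ln\lambda$. It equals $\psi_c(n)$ at $\lambda=1$. At $\lambda=1/(2n)$ it is at most $c+\frac12+\frac12\ln(2n)\le\psi_c(n)+\frac12$, because $c\ge\frac12$. The right side of the last display is therefore at most $\psi_c(n)+\ln N+5$, which is the first expression in $\Gamma$.

*The bound in terms of $Q$.* Assume $Q<\infty$. For $\mathbf B,\mathbf B'\in\mathcal A$, the second derivative of $F$ in the direction $\mathbf B-\mathbf B'$, at any $\mathbf A\in\mathcal A$, is

$$-\sum_t\left(\frac{\mathbf x_t\cdot(\mathbf B-\mathbf B')\mathbf P_t}{\mathbf x_t\cdot\mathbf A\mathbf P_t}\right)^2\ge-Q. \tag{4}$$

If $\lambda_*<1$, this gives $R=g(\lambda_*)-g(0)\le\lambda_*^2Q/2$. So either $\lambda_*=1$ or $\lambda_*^2Q\ge2$. In the latter case $1+\lambda_*^2Q\le2\lambda_*^2Q$, and in both cases

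$$c\ln(1+\lambda_*^2Q)-\tfrac12\ln\lambda_*\le c\ln(1+Q)+c\ln2. \tag{5}$$

Let $\mathcal E$ be the face of $\mathcal A$ containing $\mathbf B_*$ in its relative interior. It is contained in $\mathcal A_j$. Let $\alpha=\frac12(1+\lambda_*^2Q)^{-1/2}$. Following Blum and Kalai (1999), consider the matrices $\mathbf B=\mathbf B_*+\alpha(\mathbf Z-\mathbf B_*)$ with $\mathbf Z\in\mathcal E$. They fill a fraction at least $\alpha^{2c}$ of $\mathcal E$.

For such a $\mathbf B$ and $\lambda\in J$, the matrix $\mathbf A(\lambda,\mathbf B)$ is the midpoint of

$$\mathbf A'=\mathbf A(2\lambda-\lambda_*,\mathbf B_*)\qquad\text{and}\qquad\mathbf A''=\mathbf A_*+2\lambda\alpha(\mathbf Z-\mathbf B_*).$$

Lemma 1 gives $F(\mathbf A')\ge R-1$. The matrix $\mathbf A''$ belongs to $\mathcal A$ because $2\lambda\alpha\le\lambda_*$. The derivative of $F$ at $\mathbf A_*$ in the direction $\mathbf Z-\mathbf B_*$ vanishes, because $\mathbf B_*$ is relatively interior to $\mathcal E$. Hence (4) gives $F(\mathbf A'')\ge R-2\lambda^2\alpha^2Q\ge R-1$. By concavity, $F(\mathbf A(\lambda,\mathbf B))\ge R-1$.

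Now (1) and $\nu\ge\nu_2/4$ yield

$$1\ge\tfrac14\,2^{-N^2}\alpha^{2c}\mu(J)\,e^{R-1}.$$

Together with (5), this shows that

$$R-\tfrac12\ln(1+R)\le c\ln(1+Q)+(3c+N^2)\ln2+1+\ln(8\pi).$$

The right side is at most the second expression in $\Gamma$, and (3) follows. ∎

## 4. A matching lower bound

**Theorem 3.** *There is a universal constant $C$ such that, whenever $T=n\min\{\varepsilon,1\}^2\ge3$, every investment strategy satisfies*

$$R_n\ge c\ln T+\tfrac12\ln\ln T-CN^2\ln N$$

*on some $\varepsilon$-bounded market sequence.*

As in universal coding (Rissanen (1984), Clarke and Barron (1990)), we draw the comparator at random and bound the regret from below by half the log-determinant of an information matrix. Here the investor has a say in that matrix: as long as the portfolio is constant, only $N-1$ of the $D$ parameters matter. The market must therefore make the investor move. The lower bounds of Ito (2020) and Anagnostides et al. (2026) for linear losses also rest on forcing the learner to move.

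We do so with very small price movements, at a total cost of at most $1$ to the comparator. This produces $D-1$ directions with information of order $T$. We then show that the last direction carries information of order $\ln T$. A related logarithmic growth of the spread of an adaptive design appears in stochastic approximation, see Lai and Robbins (1979).

Throughout this section we may assume $\varepsilon\le1$, so that $T=n\varepsilon^2\le n$. Since $R_n\ge0$, we may also assume $T\ge N^{C_0}$ for a large universal constant $C_0$.

### 4.1. Affine coordinates

Let $d=N-1$. Represent a portfolio $\mathbf P$ by $p\in\mathbb R^d$, where $p_i=P_i-1/N$. Then $\|p\|_\infty\le1$ and $\|p\|_1\le2$.

Let $\mathcal F$ be the space of affine maps from $\mathbb R^d$ to $\mathbb R^d$. We identify it with $\mathbb R^D$ through the $d(d+1)$ coefficients, and write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the inner product, the Euclidean norm and the maximum norm. For $U\in\mathcal F$ and a portfolio $p$, we have $\|U(p)\|_\infty\le3\|U\|_\infty$.

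Let $V_0(p)=-p$, and call $V\in\mathcal F$ *admissible* if $\|V-V_0\|_\infty\le1/(3N^2)$. In that case $\|p+V(p)\|_\infty\le1/N^2$ for every portfolio $p$. So $p\mapsto p+V(p)$ maps portfolios to portfolios and corresponds to a matrix $\mathbf A_V\in\mathcal A$. In particular $\|V(p)\|_\infty\le1$ and $\|V(p)\|_1\le2$.

Strategies are deterministic, so $\mathbf x_t$ may be chosen as a function of $\mathbf P_t$. Given $u_t\in\mathbb R^d$ with $\|u_t\|_\infty\le\varepsilon/4$, append a zero to obtain $\tilde u_t\in\mathbb R^N$, and set

$$x_{i,t}=1+\tilde u_{i,t}-\tilde u_t\cdot\mathbf P_t .$$

These numbers are at least $1/2$ and differ by at most $\varepsilon/2$, so the market is $\varepsilon$-bounded. Also $\mathbf x_t\cdot\mathbf P_t=1$. For admissible $V$ we get

$$F(\mathbf A_V)=\sum_{t=1}^n\ln\big(1+u_t\cdot V(p_t)\big),\qquad|u_t\cdot V(p_t)|\le\tfrac12. \tag{6}$$

It remains to choose the vectors $u_t$.

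### 4.2. A family of modifications with a curved set of fixed points

Write $d=\ell+2s$ with an integer $s\ge0$, where $\ell=1$ if $d=1$ and $\ell\in\{2,3\}$ otherwise. For $1\le j\le s$, put $j'=\ell+j$ and $j''=\ell+s+j$. For $a=(a_0,\dots,a_s)$, define $L_a\in\mathcal F$ by

$$\begin{aligned}L_a(p)_1&=a_0, & L_a(p)_i&=a_0p_{i-1} &&(2\le i\le\ell),\\ L_a(p)_{j'}&=a_j, & L_a(p)_{j''}&=a_jp_{j'}+a_0p_\ell &&(1\le j\le s).\end{aligned}$$

The map $a\mapsto L_a$ is linear, and $\|L_a\|_\infty\le\|a\|_\infty$. Put $V_a=V_0+L_a$. It vanishes at the point $q(a)$ given by

$$q(a)_i=a_0^i\quad(i\le\ell),\qquad q(a)_{j'}=a_j,\qquad q(a)_{j''}=a_j^2+a_0^{\ell+1}.$$

If $\|a\|_\infty\le1/4$, then $L_a$ is $\frac12$-Lipschitz in the maximum norm, and therefore

$$\|p-q(a)\|_\infty\le2\|V_a(p)\|_\infty. \tag{7}$$

Call the $s+1$ indices $1,1',\dots,s'$ *free* and the others *bound*. Define *test vectors* by $y^i(p)=e_i$ for free $i$, and by

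$$y^i(p)=e_i-p_{i-1}e_1\quad(2\le i\le\ell),\qquad y^{j''}(p)=e_{j''}-p_{j'}e_{j'}-p_\ell e_1$$

for the bound indices. By construction,

$$y^i(p)\cdot L_a(p)=0\qquad\text{for all bound }i\text{ and all }a,p. \tag{8}$$

Let $\mathcal F_0$ consist of those $U\in\mathcal F$ whose free components have zero constant term, and whose first component has zero coefficient on $p_1$. Its dimension is $K=D-s-2$. The next lemma shows that the bound test vectors detect every direction in $\mathcal F_0$, with a margin that is only polynomially small in $N$. Set $h=1/(6N^4)$.

**Lemma 3.** *There is a universal constant $C_1\ge1$ such that the following holds with $\kappa=N^{-C_1}$. Let $U\in\mathcal F_0$ with $\|U\|=1$. Every axis-parallel cube of side $h$ in $[-1,1]^{s+1}$ contains a point $a$ such that, for some bound index $i$,*

$$\big|y^i(q(a))\cdot U(q(a))\big|\ge2\kappa .$$

*Proof.* If $d=1$ then $\mathcal F_0=\{0\}$, so assume $\ell\ge2$. Consider the polynomials $w_i(a)=U(q(a))_i$. The coefficients of $U$ are exactly the coefficients of the monomials $1,a_0,\dots,a_0^\ell$ and $a_j,a_j^2$ ($j\ge1$) in the $w_i$. The only other monomial that can occur in $w_i$ is $a_0^{\ell+1}$. With brackets denoting the extraction of a coefficient, the linear form

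$$\Lambda(f)=[a_0^{\ell+1}]f-\sum_{j=1}^s[a_j^2]f$$

vanishes on every $w_i$.

The expressions in the statement are the following polynomials, of degree at most $7$:

$$f_i=w_i-a_0^{i-1}w_1\quad(2\le i\le\ell),\qquad f_{j''}=w_{j''}-a_jw_{j'}-a_0^\ell w_1 .$$

Let $\beta$ be the largest absolute value of their coefficients. We bound the absolute values of the coefficients of the $w_i$ in terms of $\beta$.

- In $w_1$, the coefficients of $1$ and $a_0$ vanish. That of $a_0^2$ equals $-\Lambda(f_\ell)$. Any other monomial of $w_1$, multiplied by $a_0^{\ell-1}$, cannot occur in $w_\ell$, so its coefficient is at most $\beta$. Thus all coefficients of $w_1$ are at most $(s+1)\beta$.
- In $w_{j'}$, the constant term vanishes. The coefficient of $a_j$ equals $\Lambda(f_{j''})$, since $[a_0]w_1=0$. Any other monomial of $w_{j'}$, multiplied by $a_j$, cannot occur in $w_{j''}$, so its coefficient is at most $\beta+(s+1)\beta$. Thus all coefficients of $w_{j'}$ are at most $(s+2)\beta$.
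- The formulas for $f_i$ and $f_{j''}$ now bound the coefficients of the remaining $w_i$ by $(2s+4)\beta\le2N\beta$.

Since $\|U\|_\infty\ge1/N$, we conclude that $\beta\ge1/(2N^2)$.

Let $f$ be one of these polynomials having a coefficient of absolute value $\beta$. Write the cube as $b+h[0,1]^{s+1}$, let $\omega$ be the maximum of $|f|$ on it, and expand $f(b+h\xi)$ in monomials of $\xi$. Each monomial involves at most seven variables. Setting the other variables to zero, and using the equivalence of norms on polynomials of degree at most seven in seven variables, we see that its coefficient is $O(\omega)$.

There are at most $(s+2)^7\le N^7$ such monomials. After the substitution $\xi=(a-b)/h$, each has coefficients at most $(2/h)^7$. Hence $\beta=O\big((2N/h)^7\omega\big)$, and the lemma follows. ∎

### 4.3. The market

Fix a strategy and set

$$\delta=\frac\kappa{10N},\qquad\rho=\frac\delta{6N},\qquad\gamma=\frac\varepsilon4,\qquad\eta=\frac1{4\sqrt n}\le\gamma,\qquad m=\Big\lfloor\frac n{2D}\Big\rfloor .$$

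Draw $\Theta$ uniformly from the cube $[-\rho,\rho]^D\subset\mathcal F$.

The market proceeds in phases $k=1,\dots,D-1$. At the start of phase $k$ it selects a target $a^k$, an index $i_k$ and a unit vector $U_k\in\mathcal F$, by rules given below. Each period $t$ of the phase is of one of two types.

- **Steering period**, if $\|V_{a^k}(p_t)\|_\infty>\delta$. Take $u_t=\pm\eta e_i$, with $i$ and the sign chosen so that $u_t\cdot V_{a^k}(p_t)>\eta\delta$.
- **Test period**, otherwise. Define $z_t\in\mathcal F$ by $\langle z_t,U\rangle=y^{i_k}(p_t)\cdot U(p_t)$ for all $U$, and put $b_t=\gamma\langle z_t,V_{a^k}+\Theta\rangle$. Draw a sign $\sigma_t$, equal to $+1$ with conditional probability $(1+b_t)/2$. Take $u_t=\sigma_t\gamma\,y^{i_k}(p_t)$.

Note that $\|z_t\|=\|y^{i_k}(p_t)\|\sqrt{1+\|p_t\|^2}\le3$. The phase ends after $m$ test periods, and $\bar z_k$ denotes the average of its $m$ vectors $z_t$. After the last phase we take $u_t=0$. The process stops at time $n$, whether or not all phases are complete.

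*Selection for $k\le K$.* Let $a^0=0$. Choose a unit vector $U_k\in\mathcal F_0$ orthogonal to $\bar z_1,\dots,\bar z_{k-1}$. This is possible because $\dim\mathcal F_0=K$. Consider the linear form

$$\Psi_k(a)=\sum_t u_t\cdot L_a(p_t),$$

where the sum runs over the steering periods before phase $k$. Among the axis-parallel cubes of side $h$ with a corner at $a^{k-1}$, there is one on which $\Psi_k\ge\Psi_k(a^{k-1})$. Apply Lemma 3 to this cube, and change the sign of $U_k$ if necessary. We obtain a target $a^k$ and a bound index $i_k$ with

$$\Psi_k(a^k-a^{k-1})\ge0,\qquad y^{i_k}(q(a^k))\cdot U_k(q(a^k))\ge2\kappa. \tag{9}$$

*Selection for $k=K+1+j$, where $0\le j\le s$.* Keep $a^k=a^K$. Take $i_k=1$ if $j=0$ and $i_k=j'$ otherwise. Take $U_k=L_{e_j}/\|L_{e_j}\|$, where $e_0,\dots,e_s$ here denotes the basis of the parameter space.

All targets satisfy $\|a^k\|_\infty\le Dh\le1/(6N^2)$. Hence $V_{a^k}+\Theta$ is admissible, $|b_t|\le1/2$, and the market is well defined. We make all choices by fixed deterministic rules. Then the portfolios, the targets, the types of the periods and the vectors $z_t$ depend on $\Theta$ only through the past signs.

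Let $a^*$ be the last target selected. Our comparator is the admissible map $V=V_{a^*}+\Theta$. In every test period

$$b_t=\gamma\langle z_t,V\rangle,\qquad u_t\cdot V(p_t)=\sigma_tb_t .$$

This follows from (8) in phases $k\le K$, and from $a^k=a^*$ in the later phases. For $j\ge1$ define

$$G_j=\sum_t\ln(1+\sigma_tb_t),\qquad H_j=\gamma^2\sum_tz_tz_t^\top,$$

where the sums run over the first $j$ test periods, or over all of them if there are fewer. The sum of $b_t^2$ over the same periods is $\langle V,H_jV\rangle$.

**Lemma 4.** *Let $n_{\rm st}$ be the number of steering periods. For every realization,*

$$R_n\ge G_n+\tfrac12n_{\rm st}\,\eta\delta-1. \tag{10}$$

*If all phases are completed, then $S=\sum_{k}\bar z_k\bar z_k^\top$ has rank $D-1$, and the product of its nonzero eigenvalues is at least $\kappa^{2(D-1)}$.*

*Proof.* Let $k(t)$ be the phase of period $t$. Write $a^*-a^{k(t)}$ as the sum of the later increments of the target. Summing over the steering periods, we get

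$$\sum_tu_t\cdot V(p_t)=\sum_tu_t\cdot V_{a^{k(t)}}(p_t)+\sum_tu_t\cdot\Theta(p_t)+\sum_k\Psi_k(a^k-a^{k-1}),$$

where the last sum runs over the phases $k\le K$ that were begun. The first sum on the right is at least $n_{\rm st}\eta\delta$. The second is at least $-3n_{\rm st}\eta\rho\ge-n_{\rm st}\eta\delta/2$. The third is nonnegative by (9).

We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and the squares add up to at most $n\eta^2\le1$. So the steering periods contribute at least $n_{\rm st}\eta\delta/2-1$ to (6). The test periods contribute $G_n$. This proves (10).

For the second claim we check that

$$\langle\bar z_j,U_k\rangle=0\ \text{ for }j<k,\qquad\langle z_t,U_k\rangle\ge\kappa\ \text{ in each test period of phase }k. \tag{11}$$

Let $k\le K$. The first property holds by the choice of $U_k$. On $[-1,1]^d$, each component of $U_k$ is bounded by $N$ and is $N$-Lipschitz in the maximum norm. Hence $p\mapsto y^{i_k}(p)\cdot U_k(p)$ is $5N$-Lipschitz there. In a test period, (7) gives $\|p_t-q(a^k)\|_\infty\le2\delta$. By (9), $\langle z_t,U_k\rangle\ge2\kappa-10N\delta=\kappa$.

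Let $k=K+1+j$. Then $\langle z_t,L_{e_j}\rangle$ equals $1$ in phase $k$ and $0$ in every other phase. Since $\|L_{e_j}\|\le N\le1/\kappa$, (11) holds again.

By (11), each $\bar z_k$ is at distance at least $\kappa$ from the span of its predecessors. The Gram determinant of $\bar z_1,\dots,\bar z_{D-1}$ is thus at least $\kappa^{2(D-1)}$. It equals the product of the nonzero eigenvalues of $S$. ∎

### 4.4. The gain in the test periods

**Lemma 5.** *For each fixed $j$, with probability at least $3/5$,*

$$\tfrac14\langle V,H_jV\rangle-5\le G_j\le\langle V,H_jV\rangle+3 \tag{12}$$

*and*

$$G_j\ge\tfrac12\ln\det(I+H_j)-O(D\ln N). \tag{13}$$

*Proof.* In a test period, conditionally on $\Theta$ and the past,

$$\mathbb E[1+\sigma_tb_t]=1+b_t^2\le e^{b_t^2},\qquad\mathbb E\big[(1+\sigma_tb_t)^{-1/2}\big]=\frac{\sqrt{1+b_t}+\sqrt{1-b_t}}2\le e^{-b_t^2/8}.$$

Hence $\exp(G_j-\sum b_t^2)$ and $\exp(-\frac12G_j+\frac18\sum b_t^2)$ have expectation at most $1$. By Markov's inequality, each half of (12) fails with probability at most $1/10$.

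Let $\sigma$ be the string of signs entering $G_j$, and $|\sigma|$ its length. This string determines $H_j$. Write $G(\sigma,\theta)$ for the value of $G_j$ when $\Theta=\theta$. Then

$$\mathbb P(\sigma\mid\Theta=\theta)=2^{-|\sigma|}e^{G(\sigma,\theta)}.$$

Running the same process with fair signs shows that $\sum_\sigma2^{-|\sigma|}=1$. Let $Z(\sigma)=(2\rho)^{-D}\int e^{G(\sigma,\theta)}d\theta$, where all integrals are over the cube $[-\rho,\rho]^D$. Since $\mathbb P(\sigma)=2^{-|\sigma|}Z(\sigma)$, we have $Z(\sigma)\ge1/10$ except with probability at most $1/10$.

Fix $\sigma$, and let $\hat\theta$ maximize $G(\sigma,\cdot)$ over the cube. The Hessian of this function is at most $-H_j/4$, so

$$G(\sigma,\theta)\le G(\sigma,\hat\theta)-\tfrac18\langle\theta-\hat\theta,H_j(\theta-\hat\theta)\rangle .$$

The cube has diameter at most $1$. Comparison with a Gaussian integral therefore gives

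$$Z(\sigma)\le(2\rho)^{-D}e^{G(\sigma,\hat\theta)+1/8}\,(8\pi)^{D/2}\det(I+H_j)^{-1/2}.$$

As $\ln(1/\rho)=O(\ln N)$, on the event $Z(\sigma)\ge1/10$ we obtain

$$G(\sigma,\hat\theta)\ge\tfrac12\ln\det(I+H_j)-O(D\ln N).$$

It remains to pass from $\hat\theta$ to $\Theta$. By concavity and a change of variables,

$$\int e^{(G(\sigma,\theta)+G(\sigma,\hat\theta))/2}d\theta\le\int e^{G(\sigma,(\theta+\hat\theta)/2)}d\theta\le2^D\int e^{G(\sigma,\theta)}d\theta .$$

The conditional density of $\Theta$ given $\sigma$ is proportional to $e^{G(\sigma,\theta)}$. So the last display says that

$$\mathbb E\big[e^{(G(\sigma,\hat\theta)-G_j)/2}\,\big|\,\sigma\big]\le2^D .$$

Thus $G_j\ge G(\sigma,\hat\theta)-2D\ln2-5$, except with probability at most $1/10$. The four exceptional events have total probability at most $2/5$. ∎

### 4.5. Proof of Theorem 3

Let $m_0=\lceil m/\sqrt T\rceil$. Two events of probability at least $3/5$ intersect. We may therefore fix a realization on which (12) and (13) hold both for $j=n$ and for $j=m_0$. We show that its market sequence has the required regret. If $R_n>D\ln T$ there is nothing to prove, so assume $R_n\le D\ln T$.

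*All phases are completed.* By (10) and (12),

$$\langle V,H_nV\rangle\le4(D\ln T+6),\qquad n_{\rm st}\le\frac{8\sqrt n\,(D\ln T+6)}{\delta}. \tag{14}$$

Since $n\ge T\ge N^{C_0}$, the second bound is at most $n/2$ for $C_0$ large enough. The phases need only $(D-1)m<n/2$ test periods in total, so they are all completed.

*The first $D-1$ directions.* Put $M=\gamma^2m\ge T/(64D)$. By Jensen's inequality, $H_n\succeq MS$. Let $v$ be a unit vector spanning the kernel of $S$. For any positive definite $X$, taking the Schur complement of the direction $v$ and using Lemma 4 gives

$$\det(MS+X)\ge(M\kappa^2)^{D-1}\langle v,Xv\rangle .$$

Take $X=I+H_n$, and note that $MS+X\preceq2X$. Combining this with (10) and (13), we obtain

$$R_n\ge c\ln T+\tfrac12\ln\big(1+\langle v,H_nv\rangle\big)-O(D\ln N). \tag{15}$$

*The last direction.* Let $C_2$ be a large universal constant. If $\ln T\le N^{C_2}$, then $\ln\ln T=O(\ln N)$, and (15) already proves the theorem. Assume that $\ln T>N^{C_2}$. By the choice of $C_2$, every term $O(D\ln N)$ below is then as small a fraction of $\ln T$ as we need. We will show that

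$$\langle v,H_nv\rangle\ge\frac{\ln T}{80D}. \tag{16}$$

First, $V$ is nearly parallel to $v$. The eigenvalues of $S$ are at most $\operatorname{tr}S\le9D$. By Lemma 4, the smallest nonzero one is at least $\kappa^{2D}(9D)^{-D}\ge T^{-1/8}$. Write $V=\xi v+V^\perp$ with $V^\perp$ orthogonal to $v$. By (14),

$$MT^{-1/8}\|V^\perp\|^2\le M\langle V,SV\rangle\le\langle V,H_nV\rangle\le T^{1/8}.$$

Since $m\ge T/(4D)\ge\sqrt T$, we have $m_0\le2m/\sqrt T$, and so $\operatorname{tr}H_{m_0}\le18M/\sqrt T$. It follows that

$$\langle V^\perp,H_{m_0}V^\perp\rangle\le\frac{18M}{\sqrt T}\cdot\frac{T^{1/4}}{M}\le1. \tag{17}$$

Second, the first $m_0$ test periods carry substantial information in the direction $V$. They all belong to phase $1$, so (11) gives

$$\ln\det(I+H_{m_0})\ge\ln\langle U_1,H_{m_0}U_1\rangle\ge\ln\frac{\kappa^2M}{\sqrt T}\ge\tfrac12\ln T-O(\ln N).$$

By (13) and the right half of (12), both for $j=m_0$,

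$$\langle V,H_{m_0}V\rangle\ge G_{m_0}-3\ge\tfrac14\ln T-O(D\ln N)\ge\tfrac15\ln T. \tag{18}$$

Finally, $\xi^2\le\|V\|^2\le4D$ and $H_{m_0}\preceq H_n$. So (17) and (18) yield

$$\tfrac15\ln T\le2\xi^2\langle v,H_{m_0}v\rangle+2\langle V^\perp,H_{m_0}V^\perp\rangle\le8D\langle v,H_nv\rangle+2 .$$

This implies (16). Substituting (16) into (15) gives

$$R_n\ge c\ln T+\tfrac12\ln\ln T-O(N^2\ln N),$$

which proves Theorem 3 and completes the proof of Theorem 1. ∎

*Remark.* We have not optimized the universal constant, and we do not claim that $N^2\ln N$ is the exact order of the remainder. The market of Section 4.3 is built from the investor's portfolios. The lower bound therefore does not address randomized investors facing a market fixed independently of their random choices.

## References

I. Anagnostides, G. Farina, M. Fishelson, H. Luo, and J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

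A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36:453–471, 1990.

T. M. Cover. Universal portfolios. *Mathematical Finance*, 1:1–29, 1991.

T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42:348–363, 1996.

D. Foster and R. Vohra. Regret in the on-line decision problem. *Games and Economic Behavior*, 29:7–36, 1999.

G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In *Proceedings of the 25th International Conference on Machine Learning*, 2008.

E. Hazan and S. Kale. On stochastic and worst-case models for investing. In *Advances in Neural Information Processing Systems*, pages 709–717, 2009.

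S. Ito. A tight lower bound and efficient reduction for swap regret. In *Advances in Neural Information Processing Systems*, 2020.

R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27:199–207, 1981.

T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Annals of Statistics*, 7:1196–1221, 1979.

E. Ordentlich and T. M. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 23:960–982, 1998.

J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30:629–636, 1984.

G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning*, 59:125–159, 2005.
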